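\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\bigo}{\mathcal{O}}

\title{Optimal value functions for weakly coupled systems:\\ power laws in the number of subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $k$ continuous-time LQ problems of dimension at most $d$, joined by a coupling whose spectral norm is at most a fraction $\theta<1$ of the stability radius of the uncoupled closed loop. We ask by which factor the coupling can increase the spectral norm of the optimal value function. For $d=1$ this factor is bounded in $k$. Our main result is that for $d\ge2$ and every $\theta>0$ its worst case grows at least like a positive power of $k$, but sublinearly. Up to absolute constants, the growth $k^\alpha$ sets in at $\theta=\alpha\,d^{-(1-\alpha)/2}$. For planar subsystems whose closed-loop damping ratios are bounded below, the exponent is exactly $\frac2\pi\arcsin\theta$. We also show that the worst first order sensitivity is of order $\sqrt d\,\log k$ for $k,d\ge 2$. The examples behind the lower bounds have widely separated time scales.
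\end{abstract}

% === INTRO ===
\section{Introduction}

A large control system is often assembled from small subsystems, each with its own optimal feedback. Following Koltai and Junge~\cite{KJ11}, we call the combination of these feedbacks the \emph{naive feedback}. It stabilizes the coupled system whenever the spectral norm of the coupling is below the stability radius $r$ of the uncoupled closed loop. This criterion does not involve the number $k$ of subsystems. We ask whether it also keeps the optimal value function $V(x)=x^TPx$ under control, uniformly in~$k$.

Two observations in~\cite{KJ11} lead to this question. In Section~6 of that paper, the first order change of each block of $P$ is bounded independently of $k$. In Section~7.1, the authors point out that their estimates leave room for a perturbation far below $r$ to change $V$ strongly, but they find no example.

The available perturbation theory does not decide the matter. The classical estimates~\cite{KH90} involve the inverse of the Lyapunov operator, and bounding it in terms of $r$ costs a factor $r^{-2}$ and the norm of the closed-loop matrix~\cite{He97}. The recent frequency domain estimate of Newton, Balzano and Seiler~\cite{NBS26}, for sufficiently small perturbations in discrete time, also contains $r^{-2}$ and norms of the data. Locality results for networked LQ problems, such as~\cite{SLQWA22}, assume uniformly bounded data.

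Here we use only $r$, $k$ and the dimension $d$ of the subsystems, and we take the worst case over all other data. Let the coupling have spectral norm at most $\theta r$, with $0<\theta<1$. Section~\ref{sec:setting} shows that $k$ plays no role for scalar subsystems, nor to first order in the norms used in~\cite{KJ11}. Sections~\ref{sec:upper} and~\ref{sec:filters} develop tools for upper and lower estimates. In Section~\ref{sec:main} they give the answer for $d\ge2$:
\begin{itemize}
\item To first order, the worst relative change of $P$ in the spectral norm is of order $\theta\sqrt d\,\log k$.
\item For a finite coupling, $\|P\|$ can increase by a power of $k$. The coupling strength needed for the power $k^\alpha$, $0<\alpha<1$, is $\alpha\,d^{-(1-\alpha)/2}$, up to absolute constants.
\end{itemize}
In Section~\ref{sec:planar} we determine the exact exponent, $\frac2\pi\arcsin\theta$, for planar subsystems with closed-loop damping ratios bounded below. Finally, the growth can occur in a single mixed derivative of $V$; cf.~Section~\ref{sec:mixed}. Thus no fixed fraction of the stability radius is small enough to guarantee a weakly coupled value function.

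% === SETTING ===
\section{The optimal value function, couplings and the stability radius}\label{sec:setting}

We consider the real system $\dot x=Ax+Bu$ on $\R^n$ with the cost $\int_0^\infty x^TQx+u^TRu\,dt$. The matrices $Q$ and $R$ are symmetric positive definite, and $(A,B)$ is stabilizable. The optimal value function is $x^TP(A)x$, where $P=P(A)$ is the positive definite solution of
\[
PBR^{-1}B^TP-PA-A^TP-Q=0 .
\]
With $A_{cl}=A-BR^{-1}B^TP$ and $W=Q+PBR^{-1}B^TP$ this reads $A_{cl}^TP+PA_{cl}=-W$.

Throughout, the nominal problem is \emph{uncoupled}: $A,B,Q,R$ are block diagonal, with at most $k$ subsystems of state dimension at most $d$. Then $P$, $A_{cl}$ and $W$ are block diagonal too. A \emph{coupling} is a real matrix $\delta A$ with vanishing diagonal blocks. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The complex stability radius of $A_{cl}$ is~\cite{HP86}
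\[
r=\Big(\sup_{\omega\in\R}\|\Phi(\omega)\|\Big)^{-1},\qquad \Phi(\omega)=(\ii\omega I-A_{cl})^{-1}.
\]

\begin{definition}
For $k\ge2$ and $0<\theta<1$ let
\[
\kappa(k,d)=\sup_{\delta A\neq0}\frac{r\,\|DP(A)\cdot\delta A\|}{\|P(A)\|\,\|\delta A\|},\qquad
\Gamma(k,d,\theta)=\sup_{\|\delta A\|\le\theta r}\frac{\|P(A+\delta A)\|}{\|P(A)\|},
\]
where the suprema extend over all uncoupled problems as above and their couplings.
\end{definition}

Both quantities are nondecreasing in $k$, and $\Gamma\ge1$. Dividing $A,B,Q,R$ and $\delta A$ by $r$ does not change the value functions. Hence we may assume $r=1$ in upper estimates.

By Plancherel's theorem, the block diagonal, positive definite matrices
\[
M(\omega)=\frac1{2\pi}\Phi(\omega)^*W\Phi(\omega)\qquad\text{satisfy}\qquad\int_\R M(\omega)\,d\omega=P .
\]
For $h:\R\to\C^n$ we set $\|h\|_M^2=\int_\R h^*Mh\,d\omega$.

\begin{lemma}\label{lem:freq}
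If $\|\delta A\|<r$ and $x\in\R^n$, then
\begin{equation}\label{eq:cost}
x^TP(A+\delta A)x\le\|g\|_M^2,\qquad g(\omega)=\big(I-\delta A\,\Phi(\omega)\big)^{-1}x,
\end{equation}
with equality if $B=0$. Moreover,
\begin{equation}\label{eq:deriv}
DP(A)\cdot\delta A=Z+Z^*,\qquad Z=\int_\R M\,\delta A\,\Phi\,d\omega .
\end{equation}
\end{lemma}
\begin{proof}
The matrix $A_{cl}+\delta A$ is stable, and its resolvent is $\Phi(I-\delta A\,\Phi)^{-1}$. So $\|g\|_M^2$ is the cost of the naive feedback, which gives~\eqref{eq:cost}. The matrix of this cost solves the Lyapunov equation with $A_{cl}+\delta A$ and $W$. Differentiating this equation or the Riccati equation at $\delta A=0$ leads to the same uniquely solvable equation $A_{cl}^TX+XA_{cl}=-P\,\delta A-\delta A^TP$. Thus~\eqref{eq:deriv} follows by differentiating $\|g\|_M^2$.
\end{proof}

All our upper bounds on $\Gamma$ are bounds on the cost of the naive feedback. We first collect the situations in which $k$ does not matter. Let $\|X\|_C=\max_{i,j}\fnorm{X_{i,j}}$ be the coupling-adapted norm of~\cite{KJ11}.

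\begin{proposition}\label{prop:easy}
Let $\|\delta A\|\le\theta r$.
\begin{enumerate}[a)]
\item $\fnorm{DP(A)\cdot\delta A}\le\frac2r\|P\|\,\fnorm{\delta A}$, and the same holds with $\|\cdot\|_C$ in place of $\fnorm{\cdot}$.
\item $\tr P(A+\delta A)\le(1-\theta)^{-2}\tr P$. In particular, $\Gamma(k,d,\theta)\le kd\,(1-\theta)^{-2}$.
\item $\kappa(k,1)\le1$ and $\Gamma(k,1,\theta)\le(1-\theta)^{-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
a) For any matrix $X$, the Cauchy--Schwarz inequality gives
\[
|\tr(XZ)|\le\Big(\int\fnorm{M^{1/2}\delta A}^2\Big)^{1/2}\Big(\int\fnorm{\Phi XM^{1/2}}^2\Big)^{1/2}\le\frac{\|P\|}{r}\fnorm{\delta A}\fnorm{X}.
\]
This bounds $\fnorm Z$. The same argument applies to each block $Z_{i,j}=\int M_i\,\delta A_{i,j}\Phi_j$, where a single index denotes a diagonal block.

b) Summing~\eqref{eq:cost} over an orthonormal basis bounds the trace by $\int\fnorm{M^{1/2}(I-\delta A\,\Phi)^{-1}}^2$, and $\|(I-\delta A\,\Phi)^{-1}\|\le(1-\theta)^{-1}$.

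c) Here $\Lambda=-A_{cl}\ge rI$ is diagonal. The first bound follows from $DP(A)\cdot\delta A=\int_0^\infty e^{-\Lambda t}(P\,\delta A+\delta A^TP)e^{-\Lambda t}dt$. For the second, note that $W\le2\|P\|\Lambda$, and integrate the inequality $\frac{d}{dt}|x|^2\le-2(1-\theta)x^T\Lambda x$, which holds under the naive feedback.
\end{proof}

Part a) replaces the separation in the first order estimate of~\cite{KJ11} by the stability radius. In the Frobenius norm and to first order, the examples sought there do not exist. However, a small Frobenius norm is a strong demand on a large network: a ring with links of size $\ep$ has $\|\delta A\|=\ep$, but $\fnorm{\delta A}\ge\ep\sqrt k$.

% === UPPER ESTIMATES ===
\section{Weakly coupled LQ systems --- upper estimates}\label{sec:upper}

In this section $r=1$. The function $g$ in~\eqref{eq:cost} is bounded by $|x|/(1-\theta)$, but its degree can be as large as $kd$. The point is that each block of $\Phi$ has small degree. This gives $g$ some fractional smoothness which is independent of~$k$.

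We use the Bernstein inequality for rational functions~\cite{LMR95,BE96}, transferred to the half plane. If $f(z)=p(z)/\prod_{l=1}^m(z-\lambda_l)$ with $\deg p\le m$ and $\Re\lambda_l<0$, and if $|f|\le1$ on $\ii\R$, then
\[
|f'(\ii\omega)|\le\sum_{l=1}^m\frac{2|\Re\lambda_l|}{|\ii\omega-\lambda_l|^2}.
\]
The functions $y_1^*\Phi_jy_2$, with unit vectors $y_1,y_2$, share a denominator of degree at most $d$. So the right hand side bounds $\|\Phi_j'(\omega)\|$, and integration gives
\begin{equation}\label{eq:variation}
\int_\R\|\Phi_j'(\omega)\|\,d\omega\le2\pi d\qquad\text{for every subsystem }j.
\end{equation}

We measure smoothness with respect to the probability measure $d\nu=\tr M\,d\omega/\tr P$. For $l\ge0$, divide $\R$ into $2^l$ intervals of equal $\nu$-measure, the \emph{cells of level $l$}. Let $E_l$ be the operator on $L^2(\nu;\C^n)$ which averages over these cells, and set $\Delta_0=E_0$ and $\Delta_l=E_l-E_{l-1}$. The $\Delta_l$ are mutually orthogonal projections which sum to the identity and commute with constant matrices. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu;\C^n)$ and for the associated operator norm, and we put $d_*=8\pi d$.

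\begin{lemma}\label{lem:dyadic}
For all $h\in L^2(\nu;\C^n)$ and $l,m\ge0$,
\begin{align}
\|h\|_M&\le\|P\|^{1/2}\sum_{l\ge0}\min\{2^l,kd\}^{1/2}\,\|\Delta_lh\|_\nu,\label{eq:readout}\\
\|\Delta_l\Phi\Delta_m\|_\nu&\le\min\big\{1,\,d_*2^{-|l-m|}\big\}^{1/2}.\label{eq:offdiag}
\end{align}
\end{lemma}
\begin{proof}
We always have $\|h\|_M^2\le\tr P\,\|h\|_\nu^2\le kd\,\|P\|\,\|h\|_\nu^2$. If $h$ takes a constant value $h_J$ on each cell $J$ of level $l$, then $\int_JM\le P$ also gives
\[
\|h\|_M^2\le\|P\|\sum_J|h_J|^2=2^l\|P\|\,\|h\|_\nu^2 .
\]
Apply these two bounds to the terms of $h=\sum_l\Delta_lh$ to obtain~\eqref{eq:readout}.

In~\eqref{eq:offdiag} the bound $1$ is clear, and it suffices to consider one block $\Phi_j$. Let $l>m$, and let $h$ take a constant value $h_J$ on each cell $J$ of level $m$. For a cell $J'\subset J$ of level $l-1$, let $o(J')$ be the supremum of $\|\Phi_j(\omega)-\Phi_j(\omega')\|$ over $\omega,\omega'\in J'$. On $J'$ we have $|(I-E_{l-1})\Phi_jh|\le o(J')|h_J|$. Since $o(J')\le2$, estimate~\eqref{eq:variation} gives $\sum_{J'}o(J')^2\le4\pi d$. Therefore
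\[
\|\Delta_l\Phi_jh\|_\nu^2\le\|(I-E_{l-1})\Phi_jh\|_\nu^2\le2^{1-l}\,4\pi d\sum_J|h_J|^2=d_*2^{m-l}\|h\|_\nu^2 .
\]
For $l<m$, apply this argument to $\Phi_j^*$ and take adjoints.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $0<\alpha<1$, $s=(1-\alpha)/2$ and $\|h\|_{(s)}^2=\sum_l4^{sl}\|\Delta_lh\|_\nu^2$. Then
\[
\|\Phi h\|_{(s)}\le\alpha^{-1}(10^6d)^s\,\|h\|_{(s)} .
\]
\end{lemma}
\begin{proof}
Let first $s\ge1/4$, so that $\alpha\le1/2$. By~\eqref{eq:offdiag} and Young's convolution inequality, the norm of $\Phi$ is at most
\[
\sum_{j\in\Z}2^{sj}\min\{1,d_*2^{-|j|}\}^{1/2}\le\frac{d_*^s}{1-2^{-s}}+\frac{d_*^s}{1-2^{-\alpha/2}}\le\frac{7d_*^s}{\alpha},
\]
where we split the sum at $j=\log_2d_*$. For $s<1/4$ we interpolate between the weighted $\ell^2$ spaces with $s=0$ and $s=1/4$, on which the norm is at most $1$ and $14d_*^{1/4}$. This gives the bound $(14^4d_*)^s$. Since $14^4d_*\le10^6d$, the claim follows in both cases.
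\end{proof}

\begin{remark}
Bounding the variation of a resolvent by its degree is familiar from the Kreiss matrix theorem~\cite{Spi91}. It is also classical that functions of bounded variation are multipliers of the Sobolev spaces $H^s$, $s<1/2$; cf.~\cite{Str67}. What matters here is that the degree enters block by block, and that~\eqref{eq:readout} converts smoothness into a bound on the cost.
\end{remark}

% === FILTERS ===
\section{Weakly coupled LQ systems --- lower estimates}\label{sec:filters}

Our examples contain subsystems which route a signal according to its frequency. We first describe an idealized version with $N$ frequencies, labeled $p=1,\dots,N$.

\begin{definition}[Filter network]
A \emph{filter} has one input, $q'\le q$ outputs, and integer thresholds $0=\tau_0<\tau_1<\dots<\tau_{q'}\le N$. At frequency $p$ it copies its input to output $l$ if $\tau_{l-1}<p\le\tau_l$; all other outputs are zero. For a finite family of filters, let $F_p$ be the resulting matrix from all inputs to all outputs.

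A \emph{filter network} consists of such a family, a real unit vector $v$ of inputs, a real matrix $K$ from the outputs to the inputs which connects no filter to itself, and a real matrix $G$ from the outputs to $\R^N$. Its \emph{strength} is the norm of $\binom KG$, which we require to be less than $1$. Its \emph{yield} is
\[
Y=\sum_{p=1}^N\big(e_p^TGF_p(I-KF_p)^{-1}v\big)^2 .
\]
\end{definition}

\begin{proposition}\label{prop:realize}
Let a network of $k_0$ filters have strength at most $\theta$ and yield $Y$, and put $k=k_0+\lceil N/q\rceil$. Then $\Gamma(k,q+1,\theta)\ge Y$. If $K=0$, then also $\kappa(k,q+1)\ge\sqrt Y/\theta$. Both bounds hold already for problems in which $A_{cl}$ has real eigenvalues.
\end{proposition}
\begin{proof}
Let $\rho$ be a large parameter, $B=0$ and $R=I$. We realize each filter by the subsystem
\[
\dot z=-bz,\qquad\dot w_l=a_l\,(bz-w_1-\dots-w_l),\qquad a_l=\rho^{2\tau_l+1},\quad b=\rho^{2N+2}.
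\]
The input is added to $\dot z$, and the $w_l$ are the outputs. The entry of $\Phi$ from $z$ to $w_l$ is
\[
f_l(\omega)=\frac b{\ii\omega+b}\;\frac{a_l}{\ii\omega+a_l}\;\prod_{m<l}\frac{\ii\omega}{\ii\omega+a_m}.
\]
Since $|a/(\ii\omega+a)|^2+|\ii\omega/(\ii\omega+a)|^2=1$, a telescoping sum shows that $\sum_l|f_l|^2\le1$, with equality at $\omega=0$. In the same way, the column of $\Phi$ belonging to $w_m$ has norm at most $\sqrt2/a_m$. The entry from $z$ to $z$ is bounded by $1/b$. For fixed $\eta\ne0$ and $\rho\to\infty$, the value $f_l(\eta\rho^{2p})$ tends to $1$ if $\tau_{l-1}<p\le\tau_l$, and to $0$ otherwise.

We add $N$ states with $\dot y_p=-\rho^{2p}y_p$ and running cost $2\rho^{2p}y_p^2$, grouped into $\lceil N/q\rceil$ subsystems. Their blocks of $P$ are identity matrices. On the filters we let $Q$ be so small a multiple of the identity that $\|P\|=1$. The estimates above show that $r\to1$ as $\rho\to\infty$.

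The coupling adds $rKw$ to $\dot z$ and $rGw$ to $\dot y$, so $\|\delta A\|\le\theta r$. Let $x$ be the state with $z=v$, $w=0$, $y=0$, and let $g_p$ be the $y_p$-component of $g$. By Lemma~\ref{lem:freq} and the substitution $\omega=\eta\rho^{2p}$,
\[
x^TP(A+\delta A)x\ge\sum_{p=1}^N\int_\R|g_p(\eta\rho^{2p})|^2\,\frac{d\eta}{\pi(1+\eta^2)} .
\]
We have $|g|\le(1-\theta)^{-1}$ and $g_p(\eta\rho^{2p})\to e_p^TGF_p(I-KF_p)^{-1}v$. By dominated convergence, the right hand side tends to $Y$.

The states $y_p$ act on no other state, so the $y_p$-component of $Z^*x$ in~\eqref{eq:deriv} vanishes. By the same substitution, the $y_p$-component of $Zx$ tends to $e_p^TGF_pv$. For $K=0$ this gives the bound on $\kappa$.
\end{proof}

\paragraph{Examples.}
We need two networks. Both use the $L\times L$ matrices
\[
H^\beta_{i,j}=\frac{\sin\pi\beta}{\pi(j-i+\beta)},\qquad0<\beta\le\tfrac12 .
\]
These are Toeplitz matrices whose entries are the Fourier coefficients of $e^{\ii\beta(\pi-\xi)}$, $0<\xi<2\pi$. The norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol. Hence
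\begin{equation}\label{eq:toeplitz}
\|H^\beta\|\le1,\qquad\|I-\cos(\pi\beta)H^\beta\|\le\sin\pi\beta .
\end{equation}

\begin{example}[A tree of filters]\label{ex:tree}
Fix $q,L,T\ge1$ and let $N=(qL)^T$. Order the letters $(l,i)\in\{1,\dots,q\}\times\{1,\dots,L\}$ lexicographically, and identify the frequencies with the words of length $T$, again in lexicographic order. For each word $\sigma$ of length less than $T$ and each $j\le L$ we take a filter $(\sigma,j)$ with $q$ outputs $w_{\sigma,j,l}$. Its threshold $\tau_l$ is the last frequency which begins with $\sigma(l,j)$.

From the outputs we form the signals
\[
s_{\sigma(l,i)}=\theta\sum_{j=1}^LH^{1/2}_{i,j}\,w_{\sigma,j,l}.
\]
If a word $\sigma$ has length $T$, then $s_\sigma$ is the corresponding entry of $Gw$. If it is shorter, each of the $L$ filters $(\sigma,j)$ receives the input $s_\sigma/\sqrt L$. This defines $G$ and $K$; the vector $v$ is given by the same rule with $s_\emptyset=1$. The map from outputs to signals is a direct sum of copies of $\theta H^{1/2}$, and the distribution of the signals is isometric. So the strength is at most $\theta$.

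Suppose that the frequency begins with $\sigma(l,i)$. Then the filter $(\sigma,j)$ uses its output $l$ if and only if $j\ge i$. Consequently,
\[
s_{\sigma(l,i)}=\theta\eta_i\,s_\sigma,\qquad\eta_i=\frac1{\pi\sqrt L}\sum_{m=0}^{L-i}\frac1{m+1/2}\ge\frac{\log(2(L-i)+3)}{\pi\sqrt L}.
\]
The indices $i\le\lceil L/2\rceil$ alone give $\sum_i\eta_i^2\ge\frac1{20}\log^2(L+2)$. Multiplying along each word and summing over the words, we obtain
\begin{equation}\label{eq:treeyield}
Y=\Big(\theta^2q\sum_i\eta_i^2\Big)^T\ge\Big(\frac{\theta^2q\,\log^2(L+2)}{20}\Big)^T .
\end{equation}
The number of subsystems in Proposition~\ref{prop:realize} is $2L$ if $T=1$, and at most $3N$ if $L\ge2$.
\end{example}

\begin{example}[A network with loops]\label{ex:loop}
Let $q=1$, $L=N$, $0<\beta<1/2$ and $\ep>0$ with $\sin^2\pi\beta+\ep^2<1$. Take two copies of a family of $N$ filters, in which filter $j$ has the threshold $N+1-j$. At frequency $p=N+1-m$ exactly the filters $j\le m$ are open. We set
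\[
K=\begin{pmatrix}0&K_0\\K_0&0\end{pmatrix},\qquad K_0=I-\cos(\pi\beta)H^\beta,\qquad v=\frac{(1,\dots,1)^T}{\sqrt{2N}} .
\]
Row $N+1-m$ of $G$ takes the sum of the outputs of the two filters with index $m$, multiplied by $\ep/\sqrt2$. By~\eqref{eq:toeplitz} the strength is at most $(\sin^2\pi\beta+\ep^2)^{1/2}$.

By symmetry, at frequency $N+1-m$ the open filters of either copy have the outputs $u_j/\sqrt{2N}$, where
\[
\sum_{j=1}^m\frac{c_\beta u_j}{j-i+\beta}=1\quad(i=1,\dots,m),\qquad c_\beta=\frac{\sin2\pi\beta}{2\pi}\le\beta .
\]
Comparing zeros, poles and the value at infinity, we see that
\[
1-\sum_{j=1}^m\frac{c_\beta u_j}{j+\beta-z}=\prod_{j=1}^m\frac{j-z}{j+\beta-z}.
\]
The residue at $z=m+\beta$ gives
\[
u_m=\frac\beta{c_\beta}\prod_{j=1}^{m-1}\Big(1+\frac\beta j\Big)\ge\prod_{j=1}^{m-1}\Big(1+\frac1j\Big)^\beta=m^\beta .
\]
Therefore
\begin{equation}\label{eq:loopyield}
Y=\frac{\ep^2}N\sum_{m=1}^Nu_m^2\ge\frac{\ep^2}2N^{2\beta},
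\end{equation}
and Proposition~\ref{prop:realize} uses $3N$ subsystems of dimension at most two.
\end{example}

\begin{remark}\quad
\begin{enumerate}[a)]
\item The logarithm in~\eqref{eq:treeyield} comes from the triangular truncation of the Hilbert matrix~\cite{KP70}. Example~\ref{ex:tree} was suggested by quantum ordered search~\cite{FGGS99,HNS02}, with the frequency in the role of the unknown position. The $H^\beta$ are the standard Toeplitz matrices with a pure jump singularity; see~\cite{BS99}.
\item The choice $B=0$ is a convenience. Since $P$ and $r$ depend continuously on the data, the same lower bounds hold with $B$ a sufficiently small nonzero multiple of the identity.
\item The examples are stiff, and some stiffness is necessary. Indeed, $\|W\|\le2\|A_{cl}\|\,\|P\|$ and $\int\|\Phi\|^2d\omega\le8\|A_{cl}\|/r^2$. So~\eqref{eq:cost} gives $\|P(A+\delta A)\|\le3(1-\theta)^{-2}(\|A_{cl}\|/r)^2\|P\|$ for every $k$.
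\end{enumerate}
\end{remark}

% === MAIN ===
\section{Growth in the number and the dimension of the subsystems}\label{sec:main}

We now combine the two preceding sections, starting with the first order.

\begin{theorem}\label{thm:first}
There are absolute constants $c,C>0$ such that for all $k,d\ge2$
\[
c\sqrt d\,\log k\le\kappa(k,d)\le C\sqrt d\,\log k .
\]
\end{theorem}
\begin{proof}
Let $r=1$ and $|x|=1$. By~\eqref{eq:deriv}, we have $|x^T(DP(A)\cdot\delta A)x|\le2\|P\|^{1/2}\|\delta A\,\Phi x\|_M$. The constant function $x$ equals $\Delta_0x$. Hence Lemma~\ref{lem:dyadic} gives
\[
\kappa(k,d)\le2\sum_{l\ge0}\min\{2^l,kd\}^{1/2}\min\{1,d_*2^{-l}\}^{1/2}.
\]
The terms with $2^l\le d$ and those with $2^l>kd$ are dominated by geometric series with sum $\bigo(\sqrt d)$. There remain at most $1+\log_2k$ terms, each bounded by $\sqrt{d_*}$.

For the lower bound, take Example~\ref{ex:tree} with $T=1$, $q=d-1$ and $L=\lfloor k/2\rfloor$. Then $K=0$, and Proposition~\ref{prop:realize} gives $\kappa(k,d)^2\ge\frac1{20}(d-1)\log^2(L+2)$.
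\end{proof}

For a finite coupling, the logarithm turns into a power.

\begin{theorem}\label{thm:power}
Let $d\ge2$ and $\theta,\alpha\in(0,1)$. The following holds for all $k\ge2$, with constants $c,C>0$ which depend only on $d$, $\theta$ and $\alpha$.
\begin{enumerate}[a)]
\item If $\theta<\alpha\,(10^6d)^{-(1-\alpha)/2}$, then $\Gamma(k,d,\theta)\le Ck^\alpha$.
\item If $\theta\ge11\,\alpha\,d^{-(1-\alpha)/2}$, then $\Gamma(k,d,\theta)\ge ck^\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
a) Let $r=1$, $|x|=1$ and $s=(1-\alpha)/2$. By Lemma~\ref{lem:mult}, multiplication by $\delta A\,\Phi$ has norm at most $\theta\alpha^{-1}(10^6d)^s<1$ with respect to $\|\cdot\|_{(s)}$. Since $\|x\|_{(s)}=1$, the Neumann series $g=\sum_m(\delta A\,\Phi)^mx$ shows that $\|g\|_{(s)}$ is bounded independently of $k$. Now~\eqref{eq:readout} and the Cauchy--Schwarz inequality yield
\[
\|g\|_M^2\le\|P\|\,\|g\|_{(s)}^2\sum_{l\ge0}\min\{2^l,kd\}\,2^{-(1-\alpha)l}\le C\|P\|\,k^\alpha .
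\]

b) Take Example~\ref{ex:tree} with $q=d-1\ge d/2$ and $L=\lfloor e^{1/\alpha}\rfloor\ge2$. Then $\log(L+2)\ge1/\alpha$ and $L^\alpha\le e$, so that
\[
\frac{\theta^2q\,\log^2(L+2)}{20}\ge\frac{121}{20}\,q\,d^{\alpha-1}\ge\frac{121}{40}\,q^\alpha\ge(qL)^\alpha .
\]
By~\eqref{eq:treeyield} we have $Y\ge N^\alpha$. Thus $\Gamma(3N,d,\theta)\ge N^\alpha$ whenever $N$ is a power of $qL$. Monotonicity in $k$ gives the claim with $c=(3qL)^{-\alpha}$.
\end{proof}

The ratio of the two thresholds is bounded uniformly in $d$ and $\alpha$. We have not tried to optimize it.

\begin{corollary}
For $d\ge2$ and $0<\theta<1$ let $\alpha(d,\theta)=\limsup_{k\to\infty}\log\Gamma(k,d,\theta)/\log k$. Then $0<\alpha(d,\theta)<1$. For fixed $\theta$ we have $\alpha(d,\theta)\to1$ as $d\to\infty$. For fixed $d$ and sufficiently small $\theta$, the quotient $\alpha(d,\theta)/(\theta\sqrt d)$ lies between two positive absolute constants.
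\end{corollary}
\begin{proof}
The condition in a) holds for $\alpha$ close to $1$. The condition in b) holds for $\alpha=\theta/11$, and for any fixed $\alpha$ once $d$ is large. For the last claim, use a) with $\alpha=2000\,\theta\sqrt d$ and b) with $\alpha=\theta\sqrt d/12$.
\end{proof}

% === PLANAR ===
\section{The exact exponent for damped planar subsystems}\label{sec:planar}

Fix $\zeta\in(0,1]$. We call an uncoupled problem \emph{$\zeta$-damped} if every eigenvalue of $A_{cl}$ satisfies $|\Re\lambda|\ge\zeta|\lambda|$. Let $\Gamma_\zeta(k,\theta)$ be defined like $\Gamma(k,2,\theta)$, with the supremum restricted to such problems.

\begin{theorem}\label{thm:planar}
Let $0<\theta<1$ and $\alpha_0=\frac2\pi\arcsin\theta$. There are $c,C>0$, depending only on $\theta$ and $\zeta$, such that for all $k\ge2$
\[
c\,\frac{k^{\alpha_0}}{\log k}\le\Gamma_\zeta(k,\theta)\le C\,k^{\alpha_0}\log^2k .
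\]
\end{theorem}

The reason is that the resolvent of a damped planar subsystem is close to an ideal low-pass filter. The following lemma makes this precise; it is proved in the appendix.

\begin{lemma}\label{lem:damped}
Let the problem be $\zeta$-damped, with $d=2$ and $r=1$. Let $a_j$ be the smallest modulus of an eigenvalue of the $j$th block of $A_{cl}$. Then, for $\omega\ne0$,
\[
\big\|\Phi_j(\omega)-\mathbf 1_{\{|\omega|<a_j\}}\Phi_j(0)\big\|\le C_\zeta\min\Big\{\frac{|\omega|}{a_j},\frac{a_j}{|\omega|}\Big\},\qquad\|M(\omega)\|\le C_\zeta\frac{\|P\|}{|\omega|}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
By Proposition~\ref{prop:easy}\,b) and $\Gamma_\zeta\ge1$, it suffices to consider large $k$. For the lower bound, take Example~\ref{ex:loop} with
\begin{equation}\label{eq:choice}
N=\lfloor k/3\rfloor,\qquad2\beta=\alpha_0-\frac1{\log N},\qquad2\ep^2=\theta^2-\sin^2\pi\beta .
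\end{equation}
Then $\ep^2\ge c/\log N$, and the bound follows from~\eqref{eq:loopyield} and Proposition~\ref{prop:realize}.

For the upper bound, let $r=1$ and $|x|=1$. We may assume that there are exactly $k$ subsystems, ordered such that $a_1\le\dots\le a_k$. Put $\alpha=\alpha_0+1/\log k$, with $k$ so large that $\alpha\le(1+\alpha_0)/2$, and let $\theta_\alpha=\sin(\pi\alpha/2)$. Then $1-\theta/\theta_\alpha\ge c/\log k$.

\emph{Step 1: the ideal filters.} Let $t(\omega)$ be the number of indices $j$ with $a_j\le|\omega|$. Then $|\omega|<a_j$ if and only if $t(\omega)<j$. Let $\Psi_t$ be the block diagonal matrix with the blocks $\mathbf 1_{\{t<j\}}\Phi_j(0)$. Define $\gamma_t=(I-\delta A\,\Psi_t)^{-1}x$ for $0\le t\le k$, and $\gamma_t=0$ for all other $t\in\Z$. Then
\begin{equation}\label{eq:gamma}
\gamma_t=\mathbf 1_{[0,k]}(t)\,x+\delta A\,\Psi_t\gamma_t,\qquad t\in\Z .
\end{equation}

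\emph{Step 2: a norm adapted to truncations.} For a finitely supported sequence of vectors $u_t$, put $\hat u(\xi)=\sum_tu_te^{\ii t\xi}$ and
\[
\|u\|_\varphi^2=\int\Re\varphi\;|\hat u|^2,\qquad\varphi(\xi)=(1-e^{\ii\xi})^{1-\alpha}.
\]
Here and below, integrals in $\xi$ are taken over $(-\pi,\pi)$ with respect to $d\xi/2\pi$. Since $|\arg\varphi|\le(1-\alpha)\pi/2$, we have $\Re\varphi\ge\theta_\alpha|\varphi|$.

Let $u'_t=\mathbf 1_{\{t<j\}}u_t$. The Fourier coefficients of $\varphi$ with negative index vanish. So those of $\varphi\,(\hat u-\hat u')$ vanish for $t<j$, and this function is orthogonal to $\hat u'$. It follows that
\[
\|u'\|_\varphi^2=\Re\int\varphi\,(\hat u')^*\hat u\le\theta_\alpha^{-1}\|u'\|_\varphi\|u\|_\varphi .
\]
Thus every truncation has norm at most $1/\theta_\alpha$. We apply this to each block in~\eqref{eq:gamma} and use $\|\Phi_j(0)\|\le1$. The result is $(1-\theta/\theta_\alpha)\|\gamma\|_\varphi\le\|\mathbf 1_{[0,k]}\|_\varphi$. Moreover,
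\[
\|\mathbf 1_{[0,k]}\|_\varphi^2\le\int|\xi|^{1-\alpha}\min\{k+1,\pi/|\xi|\}^2\le Ck^\alpha=Ce\,k^{\alpha_0}.
\]
Let $\gamma^{(j)}$ be the $j$th block of $\gamma$, and let $S_j=\int|\hat\gamma^{(j)}|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:wiener}
\sum_jS_j^2\le\|\gamma\|_\varphi^2\int\frac1{\Re\varphi}\le Ck^{\alpha_0}\log^2k .
\end{equation}

\emph{Step 3: the cost.} Let $\tilde g(\omega)=\gamma_{t(\omega)}=\int e^{-\ii t(\omega)\xi}\hat\gamma(\xi)$. A scalar factor of modulus one does not change $\|\cdot\|_M$, and $M$ is block diagonal. So Minkowski's inequality, applied in each block, gives
\[
\|\tilde g\|_M^2\le\|P\|\sum_jS_j^2 .
\]
For the remainder we have
\[
g-\tilde g=(I-\delta A\,\Phi)^{-1}\,\delta A\,(\Phi-\Psi_{t(\omega)})\,\tilde g,
\]
and the $j$th block of $\tilde g$ is bounded by $S_j$. Hence Lemma~\ref{lem:damped} yields
\[
\|g-\tilde g\|_M^2\le C\|P\|\sum_jS_j^2\int_\R\min\Big\{\frac{|\omega|}{a_j},\frac{a_j}{|\omega|}\Big\}^2\frac{d\omega}{|\omega|}=2C\|P\|\sum_jS_j^2 .
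\]
Together with~\eqref{eq:wiener} and~\eqref{eq:cost}, this proves the claim.
\end{proof}

\begin{remark}
The truncation estimate in Step~2 is the argument of Helson and Szeg\H o~\cite{HS60} for a power weight, and its constant is classical~\cite{GK92}. The same constant is the norm of triangular truncation on the Schatten class of exponent $2/\alpha$, as Long~\cite{Lon26} has recently shown; we do not need this fact. Nikolski~\cite{Nik14} obtained sublinear growth in the dimension for a related problem, the Kreiss matrix theorem with unimodular spectrum. That result concerns the powers of a single matrix, whereas here the resolvent condition is imposed on blocks of fixed size.
\end{remark}

% === MIXED DERIVATIVES ===
\section{The mixed derivatives of the optimal value function}\label{sec:mixed}

A value function could grow and still be close to a sum $\sum_iV_i(x_i)$. In~\cite{KJ11} the deviation from this form is measured by the mixed derivatives $\partial_{i,j}V=2P(A+\delta A)_{i,j}$, $i\ne j$. By Proposition~\ref{prop:easy}\,a), their first order terms are bounded by $4\sqrt d\,\theta\|P\|$, whatever $k$ is. This bound does not extend to finite couplings.

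\begin{corollary}
Under the assumptions of Theorem~\ref{thm:power}\,b), for all large $k$ there are an uncoupled problem with at most $k$ subsystems of dimension at most $d$ and a coupling with $\|\delta A\|\le\theta r$ such that
\[
\|P(A+\delta A)_{1,2}\|\ge c\,k^\alpha\,\|P(A)\| .
\]
For the $\zeta$-damped planar problems of Theorem~\ref{thm:planar}, the same holds with $k^{\alpha_0}/\log^2k$ in place of $k^\alpha$.
\end{corollary}
\begin{proof}
Given a filter network with yield $Y$, add two filters, numbered $1$ and $2$, each with the single threshold $N$. They are open at all frequencies. Connect each of their outputs to the old inputs through the column $\ep v/\sqrt2$, and let the new input vector be $(1,1)^T/\sqrt2$ on these two filters. The new yield is $\ep^2Y$.

In Example~\ref{ex:tree} we take $\ep=\theta$. The strength remains at most $\theta$, because the inputs in the support of $v$ receive no other signal. In Example~\ref{ex:loop} we take $\ep$ from~\eqref{eq:choice}, and the strength is at most $(\sin^2\pi\beta+2\ep^2)^{1/2}=\theta$.

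Realize the network as in the proof of Proposition~\ref{prop:realize}. Let $V$ be the value function of the coupled system, and let $x_1,x_2$ be the unit vectors of the $z$-states of the new filters. Then $V((x_1+x_2)/\sqrt2)\ge\ep^2Y-1$ for large $\rho$. From the initial state $(x_1-x_2)/\sqrt2$ the outputs of the two new filters cancel, so the other subsystems stay at rest and the cost is at most $\|P\|=1$. By polarization,
\[
2\,x_1^TP(A+\delta A)x_2\ge\ep^2Y-2 .
\]
The bounds on $Y$ from the proofs of the two theorems, with $k-2$ in place of $k$, give the claim.
\end{proof}

% === CONCLUSION ===
\section{Conclusions}

A coupling below the stability radius preserves stability for any number of subsystems. If it is at most a fixed fraction of that radius, it also increases the cost averaged over the unit sphere by a bounded factor only. We have shown that the cost of the worst initial state behaves differently, as soon as the subsystems may have two states. In the worst case it increases by a power of the number of subsystems, and so does a single mixed derivative of the value function. Block-wise first order estimates cannot detect this effect.

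The exponent is determined exactly only for planar subsystems with damping ratios bounded below. Since it does not depend on that bound, it is natural to ask whether $\alpha(2,\theta)=\frac2\pi\arcsin\theta$ holds without any restriction. Our proof does not show this, because Lemma~\ref{lem:damped} fails for sharp resonances. The exact exponents for $d\ge3$ also remain open, and we have not treated discrete time.

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:damped}:}
\begin{proof}
All constants depend only on $\zeta$. Consider a block of size two with characteristic polynomial $\chi(z)=(z-\lambda_1)(z-\lambda_2)$, where $a=|\lambda_1|\le|\lambda_2|=b$. Since $\|\Phi_j(0)\|\le1$, we have $a\ge1$. The eigenvalues form an angle of at least $\arcsin\zeta$ with the imaginary axis. Hence
\begin{equation}\label{eq:chi}
c\,(|\omega|+a)(|\omega|+b)\le|\chi(\ii\omega)|\le(|\omega|+a)(|\omega|+b).
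\end{equation}
The adjugate is linear on $2\times2$ matrices, so that
\begin{equation}\label{eq:adj}
\Phi_j(\omega)=\frac{\ii\omega}{\chi(\ii\omega)}\,I+\frac{\chi(0)}{\chi(\ii\omega)}\,\Phi_j(0).
\end{equation}
From~\eqref{eq:chi} and $a\ge1$ we get
\[
\Big|\frac{\omega}{\chi(\ii\omega)}\Big|\le C\min\Big\{\frac{|\omega|}a,\frac a{|\omega|}\Big\},\qquad
\Big|\frac{\chi(0)}{\chi(\ii\omega)}\Big|\le C\frac a{|\omega|},
\]
and
\[
\Big|\frac{\chi(0)}{\chi(\ii\omega)}-1\Big|\le\frac{|\omega|(|\omega|+a+b)}{|\chi(\ii\omega)|}\le C\frac{|\omega|}a .
\]
This proves the first estimate.

For the second, fix $y\in\C^2$. By~\eqref{eq:adj} there are vectors $y_0,y_1$ such that $y^*M_j(\omega)y=|y_0+\ii\omega y_1|^2/|\chi(\ii\omega)|^2$. Since $\chi$ is real, $|\chi(\ii\omega)|$ is even in $\omega$, and the parallelogram law gives
\[
\mu(\omega):=y^*\big(M_j(\omega)+M_j(-\omega)\big)y=\frac{2\,(|y_0|^2+\omega^2|y_1|^2)}{|\chi(\ii\omega)|^2}.
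\]
By~\eqref{eq:chi} we have $\mu(\omega)\le C\mu(\omega')$ whenever $0<\omega\le\omega'\le2\omega$. Integrating in $\omega'$, we obtain
\[
\omega\,\mu(\omega)\le C\int_0^\infty\mu(\omega')\,d\omega'=C\,y^*P_jy\le C\|P\|\,|y|^2 .
\]
As $M$ is block diagonal and positive definite, the second estimate follows.

For a block of size one the argument is the same, with $\chi(z)=z-\lambda_1$ and without the first term in~\eqref{eq:adj}.
\end{proof}

\end{document}
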